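# Tree based Unsigned Approximate Maximum Inner-Product Search in Time Polynomial in the Dimension: The Localization Forest

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ma, Li and Zhang argued that trees deserve a second look for Maximum Inner-Product Search (MIPS), but their bound on approximate search time is exponential in the dimension $d$. We determine how large a search tree must be to remove this exponential. Fix a ratio $\epsilon\in(0,1)$ and any $\beta>0$. For every set of $n$ points, a randomized algorithm builds, in $2^{O(d)}n$ time, a forest of size $O((1-\epsilon)^{-(1/2+\beta)d})$. For every query, the forest finds in $O(d^{12})$ time a point whose absolute inner product is at least $\epsilon$ times the largest. Size and query time depend neither on $n$ nor on the norms or distribution of the data. The exponent $1/2$ is optimal for every $\epsilon$, even with query time $2^{o(d)}$, among trees and forests whose tests depend only on the query and come from a class of VC-dimension $2^{o(d)}$. The upper bound also covers ordinary MIPS when no inner product is negative. In that case it is optimal in the same model up to a factor $2^{d/2}$.**

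***Index Terms*—Maximum inner-product search, tree index structure, stochastic localization, lower bound.**

## I. Introduction

In Maximum Inner-Product Search (MIPS), a set $P\subset\mathbb R^d$ of $n$ points is indexed so that a point with large $\langle q,p\rangle$ can be found quickly for any query $q$. Trees are among the oldest indexes for this problem [2]–[4], and they are widely regarded as unsuitable for high dimensions.

Ma, Li and Zhang [1] suggested that the right tree had simply not been found. For their linear-size LRUS-CoverTree, and queries with no negative inner product, they give a search time of $O((4/((1-\epsilon)\epsilon))^d)$ at approximation ratio $\epsilon$, plus the length of certain auxiliary lists. The main term does not involve $n$, and the guarantee is multiplicative, so it remains meaningful when all inner products are small compared with the norms. The time, however, is still exponential in $d$.

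Can a tree keep both features and search in polynomial time? How large must it then be? We answer both questions for the unsigned problem, in which inner products are compared in absolute value. This problem contains the setting of [1]. Throughout, $\epsilon$ is fixed and $d$ grows. Our contributions are as follows.

1. We introduce the *localization forest*. For any fixed $\beta>0$, it has size $O((1-\epsilon)^{-(1/2+\beta)d})$ and answers every query in $O(d^{12})$ time. Its randomized construction takes $2^{O(d)}n$ time (Theorem 1). For $d=O(\log n)$, this gives polynomial preprocessing and polylogarithmic query time.

2. We prove that unsigned search at cost $2^{o(d)}$ needs $(1-\epsilon)^{-d/2+o(d)}$ nodes (Theorem 3). The tree may depend on the data arbitrarily, and a query may follow many paths. Its tests must be functions of the query, from a class of VC-dimension $2^{o(d)}$. Under the nonnegativity assumption of [1], we prove the weaker bound $(1-\epsilon^2)^{-d/2+o(d)}$ (Corollary 2).

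3. For unsigned $k$-MIPS we obtain ratio $\epsilon$ at every rank, the stronger guarantee that [1] leaves open. It holds for each fixed query with probability $1-\delta$, and multiplies size and query time by $O(k\log(k/\delta))$ (Theorem 2).

The results are asymptotic, and their constants are large. We make no claim about practical performance.

Section II reviews earlier work and Section III gives definitions. Section IV builds one tree, and Section V combines trees into the search algorithm. Section VI proves the lower bound. Section VII concludes.

## II. Related Works

Tree based methods include cone trees [2], cover trees [1], [3] and randomized partition trees [4]. Khanna, Padaki and Waingarten [5] recently studied nearest neighbor trees learned from a query distribution. We also train on sampled queries, but our guarantee covers all queries.

Unsigned MIPS includes evaluating an arbitrary norm up to a given factor. Barvinok [6] asked how fast this can be done when preprocessing is free. He obtained a factor $c\sqrt d$ in polynomial time for every $c>0$, and any constant factor in $2^{O(d)}$ time. In fixed dimension, approximate polytope membership has optimal size and logarithmic query time [7], [8], but the packing constants in that query time are at least exponential in $d$. A lookup table on a grid gives polynomial time with size $d^{O(d)}$. We know of no earlier structure that combines a constant ratio, polynomial query time and size $2^{O(d)}$.

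If query time is ignored, one can scan a coreset [9]. For symmetric convex bodies, $2^{O(d)}(1-\epsilon)^{-(d-1)/2}$ points suffice [10], and so do $\exp(O(\epsilon^2\log(1/\epsilon)d))$ points for small $\epsilon$ [11]. Our lower bound is about $\exp(\epsilon d/2)$ for small $\epsilon$. A fast tree must therefore be exponentially larger than a coreset in that range.

Hashing methods [12], [13] have exponents that deteriorate when the optimum is small compared with the norms. Ahle et al. [14] avoid this for unsigned search, at ratio $n^{-1/\kappa}$ and query time $\tilde O(dn^{1-2/\kappa})$. Chen [15] proves conditional hardness of constant ratios when $d/\log n$ is unbounded. Our hard input is the usual planted instance, for which Andoni et al. [16] prove tight trade-offs in a data-independent model. We must also handle data-dependent trees, and answers other than the planted point.

Several of our tools are borrowed. Asking weak questions while renormalizing the posterior is the idea of Eldan's stochastic localization [17]; see [18] for its information-theoretic form. Our normalization is an M-estimator of location and scatter [19], related to Forster's transform [20]. We compress the resulting tree by the Poisson representation of Li and El Gamal [21], and pass from training queries to new ones by Occam's razor [22].

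TABLE I: List of symbols

| notation | explanation |
|---|---|
| $\lvert x\rvert$ | Euclidean norm |
| $\lVert q\rVert$, $B$ | norm induced by the data, and its unit ball |
| $p(q)$ | a data point maximizing $\langle q,p\rangle$ |
| $r(q,p)$ | regret of answering $q$ by $p$ |
| $\phi(\mu)$ | potential of a query distribution |
| $\xi$, $\eta$ | a small constant, and $1-\epsilon-9\xi$ |

## III. Preliminaries

**Approximate MIPS.** We treat two guarantees together.

**Definition 1.** *A point $p\in P$ is an unsigned $\epsilon$-answer to $q$ if*
$$|\langle q,p\rangle|\ge\epsilon\max_{p'\in P}|\langle q,p'\rangle|.$$
*It is a width $\epsilon$-answer if*
$$\langle q,p\rangle\ge\epsilon\max_{p'\in P}\langle q,p'\rangle+(1-\epsilon)\min_{p'\in P}\langle q,p'\rangle.$$

When no inner product is negative, either guarantee implies that of [1] for $k=1$.

**Search trees.** The lower bound uses the following model.

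**Definition 2.** *Let $\mathcal H$ be a class of Borel subsets of $\mathbb R^d$. A search tree over $\mathcal H$ is a rooted tree in which each non-root node has a test from $\mathcal H$ and carries at most one data point. Every query reaches the root. At each node it reaches, it evaluates the tests of all children, and reaches those whose tests contain it. The answer is the best point on a reached node. The cost is the maximum number of tests evaluated by any query.*

The model includes forests, spill trees and hash tables, the last written as binary tries. It does not include graph walks, or pruning rules that use the best value found so far.

**Conventions.** Time is measured on a real RAM with square roots and random sampling. Fix a small constant $0<\xi\le(1-\epsilon)/20$, and put $\eta=1-\epsilon-9\xi$. Hidden constants may depend on $\epsilon$ and $\xi$, except that those in $O(\xi)$ depend only on $\epsilon$. We assume that $d$ is large. In bounded dimension, after the normalization below, a grid table of constant size suffices.

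**Normalization.** In the unsigned case, replace $P$ by $P\cup-P$ and let $\|q\|=\max_p\langle q,p\rangle$. In the width case, translate $P$ to contain $0$ and let $\|q\|=\max_p\langle q,p\rangle-\min_p\langle q,p\rangle$. In both cases $|\langle q,p\rangle|\le\|q\|$, and the task is to come within $(1-\epsilon)\|q\|$ of the maximum.

By passing to its span, assume that $P$ spans $\mathbb R^d$. In $nd^{O(1)}$ time one can find a basis of points of $P$ in which all points have coordinates in $[-2,2]$ [23]. Use these coordinates, transform queries accordingly, and divide the points by $4\sqrt d$. Then
$$|q|/(4d)\le\|q\|\le|q|,\qquad |p|\le1. \tag{1}$$
Let $B=\{q:\|q\|\le1\}$.

Finally, keep one point from each cell of a grid whose cells have diameter $\xi/(4d)$. In the unsigned case keep its negative too. This leaves $d^{O(d)}$ points and lowers the maximum by at most $\xi$ for every $q\in B$. In Sections IV and V-A, $P$ is this thinned set. The norm is unchanged.

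**Regret.** Let $p(q)\in P$ maximize $\langle q,p\rangle$, and put $r(q,p)=\langle q,p(q)-p\rangle$. On $B$ we have $0\le r\le2$, and $r(\cdot,p)$ is $2$-Lipschitz for $\|\cdot\|$. We say that $p$ *serves* $q$ if $r(q,p)\le\eta$.

For a finitely supported distribution $\mu$ on $B$, and independent $q,q'\sim\mu$, define
$$\phi(\mu)=\mathbb E\,r(q,p(q'))=\mathbb E\langle q,p(q)\rangle-\langle\mathbb Eq,\mathbb Ep(q)\rangle. \tag{2}$$
The point $p(\mathbb Eq)$ has expected regret at most $\phi(\mu)$. By Markov's inequality,
$$\Pr[\,p(\mathbb Eq)\text{ serves }q\,]\ge1-\phi(\mu)/\eta. \tag{3}$$

**Sampling from a shared list.** We recall the following fact with its short proof.

**Fact 1** ([21]). *Let $Y_1,Y_2,\dots$ be independent and uniform on a finite set. Let $\tau_1<\tau_2<\cdots$ be an independent Poisson process of rate one. For a positive density $L$ with respect to the uniform distribution, let $J=\arg\min_j\tau_j/L(Y_j)$. Then $Y_J$ has density $L$, and $\mathbb E[J\mid Y_J]\le1+L(Y_J)$.*

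*Proof.* The numbers $\tau_j/L(Y_j)$ form a Poisson process of rate one whose marks $Y_j$ have density $L$. Its first point $s$ has mean one and is independent of its mark $y$. Given $(s,y)$, the expected number of other indices with $\tau_j<sL(y)$ is at most $sL(y)$. □

## IV. The Localization Tree

### A. The idea behind the localization tree

A node of our tree represents a distribution of queries. By (3), one stored point is useful once $\phi$ is below $\eta$. By (2), $\phi$ is the trace of the covariance between a query and its answer.

We ask the query weak, noisy questions, in coordinates adapted to the current distribution. Each nat of information then lowers $\ln\phi$ by about $2/d$, whatever the shape of the data. Thus $\frac d2\ln\frac1\eta$ nats suffice, which suggests $\eta^{-d/2}$ leaves.

The information must be bounded for each individual query, because a bound on its average does not control the size of the tree. We therefore use bounded questions. Such a question can fail to make progress, but then a reweighting of the distribution lowers $\phi$ by a constant factor. Reweighting costs only success probability, which we recover by using more trees.

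### B. The structure of the localization tree

**Definition 3.** *A question is an affine map $z(q)=Aq-b$ from $\mathbb R^d$ to itself. Put*
$$w(q)=(1+|z(q)|^2)^{-1/2},\qquad u(q)=w(q)z(q).$$
*The reply of $q$ is a random letter $(i,s)\in\{1,\dots,d\}\times\{-1,1\}$, drawn with probability $(1+\xi s\,u_i(q))/(2d)$.*

Note that $w\le1$ and $|u|\le1$. Write $\mu_a$ for the distribution of $q\sim\mu$ given the reply $a$, and $\mu^w$ for the distribution proportional to $w\mu$. Set
$$\sigma=(1-5\xi)\xi^2/d^2.$$

**Lemma 1** (Progress). *If $\phi(\mu)\ge\eta/2$, there is a question satisfying at least one of:*

*(R) $\mathbb Ew\ge\xi/2$ and $\phi(\mu^w)\le(1-\xi)\phi(\mu)$;*

*(S) $\mathbb E_a\,\phi(\mu_a)\le(1-\sigma)\phi(\mu)$.*

*Its entries have $O(\log d)$ bits. Given $p(q)$ on the support of $\mu$, it can be found in $d^{O(1)}|\mathrm{supp}\,\mu|$ time.*

*Proof.* Put $\lambda=\xi^3\eta^2/(4d)$. Over invertible $A$ and all $b$, minimize
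$$\Psi(A,b)=\mathbb E\sqrt{1+|Aq-b|^2}+\frac\lambda2\,\mathrm{tr}(A^\top A)-\frac1{\xi d}\ln|\det A|.$$
A minimum exists, since $\Psi$ tends to infinity when $A$ becomes singular or $(A,b)$ becomes unbounded. Multiplying $A$ and $b$ on the left by an orthogonal matrix does not change $\Psi$. We may therefore take the minimizing $A$ to be symmetric positive definite. The gradient vanishes there, so
$$\mathbb Eu=0,\qquad \mathbb E[uq^\top]=\frac1{\xi d}A^{-1}-\lambda A. \tag{4}$$

It follows that $\mathbb E[wzz^\top]=I/(\xi d)-\lambda A^2$. This matrix is positive semidefinite, so the operator norm of $A$ is at most $(\lambda\xi d)^{-1/2}$. Its trace equals $\mathbb E[1/w-w]$ and is at most $1/\xi$. Jensen's inequality gives
$$\mathbb Ew\ge1/\mathbb E[1/w]\ge\xi/(1+\xi). \tag{5}$$

Since $\mathbb Eu=0$, the reply is uniformly distributed and $\mu_{(i,s)}=(1+\xi su_i)\mu$. Substituting in (2) yields
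$$\mathbb E_a\phi(\mu_a)=\phi(\mu)-\frac{\xi^2}{d}\Gamma,\qquad \Gamma=\sum_i\langle\mathbb E[u_iq],\mathbb E[u_ip(q)]\rangle.$$
Now $A^{-1}u=w\,(q-A^{-1}b)$, and $A^{-1}b$ is the mean of $\mu^w$ because $\mathbb Eu=0$. Hence (4) gives
$$\Gamma=\frac{\mathbb Ew}{\xi d}\,\phi(\mu^w)-\lambda\,\mathbb E\langle Au,p(q)\rangle\ \ge\ \frac{(1-\xi)\phi(\mu^w)-\xi\phi(\mu)}d.$$
The last step uses (5) and $\sqrt{\lambda/(\xi d)}=\xi\eta/(2d)\le\xi\phi(\mu)/d$.

If $\phi(\mu^w)\le(1-2\xi)\phi(\mu)$, then (R) holds. Otherwise $\Gamma\ge(1-4\xi)\phi(\mu)/d$, and (S) holds. In either case the inequalities have slack $\Omega(d^{-2})$.

It remains to compute the question. By (1), (4) and the bounds above, $A$, $A^{-1}$ and $b$ have polynomially bounded norms. On the corresponding convex region of positive definite matrices and vectors, $\Psi$ is $d^{O(1)}$-smooth and $d^{-O(1)}$-strongly convex. So convex optimization finds the minimizer to any inverse-polynomial accuracy in the stated time. The quantities in (R) and (S) are $d^{O(1)}$-Lipschitz near the minimizer, and the slack absorbs this error and the rounding. □

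Let $T$ be the least integer with $(1-\sigma)^T\le(1-\xi)\eta$. Then $T=O(d^2)$.

**Definition 4.** *The full tree of $\mu$ has a node for each word of at most $T$ letters. The root receives $\mu$. A node of depth less than $T$ that receives $\nu$ proceeds as follows.*

1. *If $\phi(\nu)<\eta/2$, it adopts the zero question.*
2. *Otherwise it applies Lemma 1. If (S) holds, it adopts that question. If not, it replaces $\nu$ by $\nu^w$ and returns to step 1.*

*Its child $a$ then receives $\nu_a$. A leaf that receives $\nu$ stores $p(\mathbb E_\nu q)$.*

Each node makes $O(1)$ replacements, because $\phi\le2$. A query walks down the full tree by replying to the adopted questions. The replacements only influence which questions are adopted.

**Lemma 2** (Success bound). *There is a constant $\pi_0>0$ such that, whenever $\phi(\mu)\le1$, the walk of $q\sim\mu$ ends at a point serving $q$ with probability at least $\pi_0$.*

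*Proof.* Choose an integer $m$ with $(1+\xi\eta/4)^m\ge2/\xi$. Let $G(x)=\max(1-x,0)^m$, which is convex and nonincreasing. Consider any distribution $\nu$ held at some moment by a node of depth $t$. Let $W(\nu)$ be the success probability of a query drawn from $\nu$ and started at that node, and put
$$x(\nu)=(1-\sigma)^{T-t}\phi(\nu)/\eta.$$
We show $W(\nu)\ge G(x(\nu))/2$ by backward induction.

At a leaf this follows from (3). If $\phi(\nu)<\eta/2$, every descendant receives $\nu$ unchanged, and (3) gives $W(\nu)\ge1/2$. If a question with (S) is adopted, then $W(\nu)=\mathbb E_aW(\nu_a)$ and $\mathbb E_ax(\nu_a)\le x(\nu)$, so Jensen's inequality applies.

Suppose that $\nu$ is replaced by $\nu^w$. Since $w\le1$,
$$W(\nu)\ge(\mathbb E_\nu w)\,W(\nu^w)\ge\frac\xi2W(\nu^w).$$
We may assume $x(\nu)<1$. As $\phi(\nu)\ge\eta/2$, we have $x(\nu)\ge(1-\sigma)^T/2\ge\eta/4$. Therefore
$$1-x(\nu^w)\ge1-x(\nu)+\xi\eta/4\ge(1+\xi\eta/4)(1-x(\nu)).$$
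The choice of $m$ completes the induction. At the root $x(\mu)\le1-\xi$, so we can take $\pi_0=\xi^m/2$. □

In the width case, $\phi(\mu)\le1$ always holds. In the unsigned case it holds for symmetric $\mu$, by (2). There we build the tree for the symmetrization of $\mu$. With probability $1/2$ we then reflect the tree, negating its input and output. The bound of Lemma 2 thus holds for every $\mu$.

### C. The construction of the localization tree

The full tree is far too large, so we store a random part of it. Divide its $T$ levels into $H=O(d/\ln d)$ blocks, each of length at most $\lceil d\ln d\rceil$.

First consider an infinite tree of height $H$, whose nodes represent words ending at block boundaries. Each internal node has its own independent list $(Y_j,\tau_j)$ as in Fact 1, where $Y_j$ is a uniform word filling the next block. Its child $j$ appends $Y_j$.

For a query $q$, let $L(Y)$ be the product of the factors $1+\xi su_i(q)$ along $Y$, using the questions of the full tree. This is the density of the next block of the walk of $q$. The query moves to the child minimizing $\tau_j/L(Y_j)$. By Fact 1, the word it reaches has exactly the distribution of its walk in the full tree.

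Put
$$\iota=\frac{(1+\xi)\xi^2}{2(1-\xi)d},\qquad N=e^{T\iota+\xi d}.$$
The *localization tree* keeps the nodes whose child indices $j_1,j_2,\dots$ are all at most $d^3$ and have product at most $N$. Each kept internal node stores its first $d^3$ list entries and the questions along them. A query minimizes over these entries, and stops without an answer if the chosen child was not kept.

**Lemma 3** (Size and time bounds). *The localization tree has size $(1-\epsilon)^{-d/2}e^{O(\xi)d}$ and is searched in $O(d^7)$ time. It serves $q\sim\mu$ with probability at least $\pi_0/2$, over the tree and the query. It is built in $2^{O(d)}n\,|\mathrm{supp}\,\mu|$ time.*

*Proof.* Fix $q$, and consider one reply. Since $|u|\le1$, we have $\mathbb E[1+\xi su_i]\le1+\xi^2/d$. The second derivative of $(1+x)^{1+\xi}$ is at most $\xi(1+\xi)/(1-\xi)$ for $|x|\le\xi$. Hence
$$\mathbb E(1+\xi su_i)^\xi=\frac1{2d}\sum_{i,s}(1+\xi su_i)^{1+\xi}\le1+\xi\iota.$$

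Let $J$ be the index chosen in the infinite tree for a block of length $\ell$. Conditionally on the earlier blocks, Fact 1 and concavity give
$$\mathbb EJ\le1+(1+\xi^2/d)^\ell\le d,\qquad \mathbb EJ^\xi\le1+\mathbb EL(Y_J)^\xi\le2e^{\xi\ell\iota}.$$
By Markov's inequality, some index exceeds $d^3$ with probability at most $H/d^2$. The product of the indices exceeds $N$ with probability at most
$$2^He^{\xi T\iota}N^{-\xi}=2^He^{-\xi^2d}.$$
Both bounds are $o(1)$. Outside these events the stored tree behaves like the infinite one, so Lemma 2 gives the success probability.

Every kept index sequence satisfies $1\le N/(j_1j_2\cdots)$. Summing over sequences bounds the number of nodes by
$$(H+1)N(1+3\ln d)^H=Ne^{o(d)}.$$
Each node stores $d^{O(1)}$ numbers. The size bound now follows from
$$T\iota\le\frac d2\cdot\frac{1+\xi}{(1-\xi)(1-5\xi)}\ln\frac1{(1-\xi)\eta}+\iota=\frac d2\ln\frac1{1-\epsilon}+O(\xi)d.$$

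A search evaluates at most $Td^3$ questions, in $O(d^2)$ time each. The construction applies Definition 4 only along stored words. □

## V. MIPS Algorithm based on the Localization Forest

### A. Approximate MIPS

One tree serves a constant fraction of its training distribution. We train each new tree on the queries that the earlier trees miss. To handle arbitrary queries, we perturb them by stored random vectors.

**Algorithm 1: Construction and search**

*Construction.*

1. Draw $M=2^{O(d)}$ independent uniform training queries from $B$, with $M$ specified below.
2. Build $d^2$ localization trees in turn. Each uses the uniform distribution on the training queries not yet served, or any distribution if none remain.
3. Draw and store $d^2$ further independent uniform points $Z\in B$.

*Search for $q\ne0$, scaled so that $|q|=1$.*

4. For $j=0,\dots,\lceil\xi^{-1}\ln(4d)\rceil$, let $q_j=(1-\xi)^{1-j}q$. Round it to the nearest point $x_j$ of $(\xi/\sqrt d)\mathbb Z^d$.
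5. Search every tree with $(1-\xi)x_j+\xi Z$, for every $j$ and every stored $Z$.
6. Among the points found, return the best one for $q$.

**Theorem 1.** *Fix $\epsilon\in(0,1)$, $\beta>0$, and either guarantee of Definition 1. For any $n$ points in $\mathbb R^d$, a structure of size $O((1-\epsilon)^{-(1/2+\beta)d})$ and query time $O(d^{12})$ can be built in $2^{O(d)}n$ time. With probability at least $2/3$, it returns an $\epsilon$-answer to all queries simultaneously.*

*Proof.* For small enough $\xi$, Lemma 3 gives the size. A query makes $O(d^4\log d)$ tree searches, which gives the query time.

By Lemma 3, the expected number of unserved training queries is at most $M(1-\pi_0/2)^{d^2}=o(1)$.

Condition on all random lists and reflections, which are independent of the training queries. The forest is then determined by its questions and leaf points. These take at most $s=2^{O(d)}$ bits, where $s$ does not depend on $M$. Set $M=\lceil2\xi^{-d}(s+d)\rceil$. A fixed forest that misses more than a $\xi^d/2$ fraction of $B$ serves all training queries with probability at most $e^{-s-d}$. By a union bound, with probability $1-o(1)$ our forest misses at most that fraction.

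Suppose this holds, and fix $x\in B$. The point $(1-\xi)x+\xi Z$ is uniform on a subset of $B$ of relative volume $\xi^d$, so it is served with probability at least $1/2$. By (1), $B$ contains $d^{O(d)}$ grid points. With probability at least $1-d^{O(d)}2^{-d^2}$, each of them has a stored perturbation that is served.

Now take any query. By (1), some $j$ satisfies $(1-\xi)^2\le\|q_j\|\le1-\xi$. Then $x_j\in B$, and its served perturbation is within distance $3\xi$ of $q_j$. The point found has regret at most $\eta+6\xi$ for $q_j$. Including the thinning error, its loss is at most
$$\eta+7\xi=1-\epsilon-2\xi\le(1-\epsilon)\|q_j\|.$$
So it is an $\epsilon$-answer to $q_j$, and hence to $q$.

Finally, a convex body lying between concentric balls with polynomial ratio of radii can be sampled within total variation distance $\theta$ using $\mathrm{poly}(d,\log(1/\theta))$ membership tests [24]. This applies to $B$ by (1), and each test takes $O(nd)$ time. Take $\theta=e^{-d}/M$. Together with Lemma 3, this gives the construction time. □

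The structure fits Definition 2. Attach one copy of each tree to a common root for every $j$ and $Z$. The cost is polynomial, and the size grows by a polynomial factor. Each test is described by an existential formula of polynomial size over the reals, with the stored numbers as parameters. Such tests have polynomial VC-dimension [25].

**Corollary 1.** *For fixed $\epsilon$, every origin-symmetric convex body $K\subset\mathbb R^d$ admits a polytope $Q$ with $\epsilon K\subseteq Q\subseteq K$ and at most $(1-\epsilon)^{-d/2}e^{o(d)}$ vertices.*

*Proof.* Apply Theorem 1, with a slightly larger ratio, to a fine finite net of $K$. Take the convex hull of the stored points and their negatives, and compare support functions. Then let $\beta$ and the increase in the ratio tend to zero slowly. □

This replaces the factor $2^{O(d)}$ of [10] by $e^{o(d)}$ for symmetric bodies and fixed $\epsilon$.

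### B. Approximate k-MIPS

The extension to $k$ results uses the standard device of isolating points by random partitions. Let $v_i$ be the $i$-th largest value of $|\langle q,p\rangle|$ over the input set.

**Theorem 2.** *For $k\le n$ and $0<\delta<1/2$, a collection of $O(k\log(k/\delta))$ forests from Theorem 1 has the following property. For each fixed query, with probability at least $1-\delta$, it finds distinct points $p_1,\dots,p_k$ with $|\langle q,p_i\rangle|\ge\epsilon v_i$ for all $i$.*

*Proof.* In each round, partition the points at random into $2k$ classes and build an unsigned forest for each class. Search all the forests, and return the best $k$ distinct points found.

Fix $i$. Before a round, let $F$ be the set of points already found with value at least $\epsilon v_i$. If $|F|<i$, choose $i-|F|$ of the top $i$ points outside $F$. With probability at least $1/2$, a chosen point shares its class with no other chosen point and no point of $F$. Its forest is correct with probability at least $2/3$, and then supplies a new point of value at least $\epsilon v_i$. Different classes supply different points.

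The expected deficit $\max(i-|F|,0)$ is therefore multiplied by at most $2/3$ in each round. After $O(\log(k/\delta))$ rounds, Markov's inequality and a union bound over $i$ finish the proof. □

## VI. Optimality of the Size

### A. The hard instance

Fix $0<a<a_1<a_2<1$. Choose any constant $\rho\in(0,1/2)$ small enough that
$$-\ln(1-a_1\rho^2)<a_2\rho^2. \tag{6}$$
Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. The data are $n=\lceil e^{a_2\rho^2d/2}\rceil$ independent samples from $\gamma$. The *planted query* is $q=\rho p_*+\sqrt{1-\rho^2}\,g$, where $p_*$ is a uniformly chosen data point and $g\sim\gamma$.

With probability $1-o(1)$, we have $\langle q,p_*\rangle=(\rho+o(1))d$, and $q$ lies in the shell
$$\mathcal S=\{q:\ \big||q|^2-d\big|\le d^{2/3}\}.$$
Put $C_p=\{q:|\langle q,p\rangle|\ge a_2\rho d\}$. We shall show that a small tree rarely finds any point $p$ with $q\in C_p$.

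### B. A large region favors few points

In this subsection $q\sim\gamma$ and $p=\rho q+\sqrt{1-\rho^2}\,g$. This is also the joint distribution of $(q,p_*)$.

**Lemma 4.** *Let $X\subseteq\mathcal S$ have $\gamma(X)=(1-t)^{d/2}>0$. Conditionally on $q\in X$, and uniformly in $X$:*

*(i) $|\mathbb Eq|^2\le(t+o(1))d$;*

*(ii) the relative entropy of $p$ with respect to $\gamma$ is at most $-\frac d2\ln(1-t\rho^2)+o(d)$.*

*Proof.* The conditional differential entropy is $h(q)=\frac d2\ln(2\pi e(1-t))+o(d)$. Gaussians maximize entropy for a given variance [26], so $\mathbb E|q-\mathbb Eq|^2\ge(1-t-o(1))d$. This proves (i).

The entropy power inequality [26] states that $e^{2h(U+V)/d}\ge e^{2h(U)/d}+e^{2h(V)/d}$ for independent $U,V$. It gives $h(p)\ge\frac d2\ln(2\pi e(1-t\rho^2))-o(d)$. Since $\mathbb E|p|^2=d+o(d)$, this proves (ii). □

Call $X\subseteq\mathcal S$ *large* if $\gamma(X)\ge(1-a_1)^{d/2}$, and *small* otherwise. Let
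$$\Lambda_X(p)=\Pr[q\in X\mid p]/\gamma(X).$$
This is the density of $p$ given $q\in X$, with respect to $\gamma$. With $\delta=e^{-c_0d}$, call a point $p$

- *exposed* for $X$ if $\Lambda_X(p)\ge\delta n$;
- *promising* for $X$ if $\gamma(X\cap C_p)\ge\delta\gamma(X)$.

**Lemma 5.** *If the constant $c_0>0$ is small enough and $d$ is large, then for every large $X$ the exposed points and the promising points each have Gaussian measure at most $1/n$.*

*Proof.* We begin with exposed points. By (6), there are constants with
$$-\tfrac12\ln(1-a_1\rho^2)<\kappa_1<\kappa_2<a_2\rho^2/2.$$
Let $f=\ln\Lambda_X$ and $X'=\{q\in X:\mathbb E[f(p)\mid q]>\kappa_1d\}$. Suppose $\gamma(X')>0$. Since $\Lambda_X$ is a density, Gibbs' inequality bounds $\mathbb E[f(p)\mid q\in X']$ by the relative entropy in Lemma 4(ii) for $X'$. So the parameter $t$ of $X'$ exceeds $a_1$ by a constant, and $\gamma(X')\le e^{-\Omega(d)}\gamma(X)$.

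Writing out the Gaussian density shows that $f(p)+\rho^2|p|^2/(2-2\rho^2)$ is the logarithm of an average of exponentials of affine functions. Their gradients are $\rho q/(1-\rho^2)$ with $q\in X$, so this function is $O(\sqrt d)$-Lipschitz. Apply Gaussian concentration [27] to it and to $|p|^2$. For each $q\in X\setminus X'$, this gives $\Pr[f(p)\ge\kappa_2d\mid q]\le e^{-\Omega(d)}$.

Consequently $\Pr[f(p)\ge\kappa_2d\mid q\in X]\le e^{-c_1d}$ for a constant $c_1>0$. Take $c_0\le c_1$ small enough that $\delta n\ge e^{\kappa_2d}$. The exposed points then have Gaussian measure at most $e^{-c_1d}/(\delta n)\le1/n$.

For promising points, fix $a_1<a'<a''<a_2$ and an integer $m$ with $a'+2/m<a''$. Let $\hat q$ be the average of $m$ independent samples from $\gamma$ conditioned on $X$.

If $p$ is promising, one of the two halfspaces forming $C_p$ meets $X$ in a set $X_p$ of measure at least $\delta\gamma(X)/2$. For small $c_0$, this is at least $(1-a')^{d/2}$. All $m$ samples lie in $X_p$ with probability at least $(\delta/2)^m$. Given this event, Lemma 4(i) yields $\mathbb E|\hat q|^2\le(a'+1/m+o(1))d$. By Markov's inequality, the event
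$$|\hat q|^2\le a''d\quad\text{and}\quad|\langle\hat q,p\rangle|\ge a_2\rho d$$
has unconditional probability $\Omega(\delta^m)$.

For fixed $\hat q$ and an independent $p\sim\gamma$, the same event has probability at most $2\exp(-a_2^2\rho^2d/(2a''))$. By Fubini's theorem, the promising points have measure
$$O(\delta^{-m})\exp(-a_2^2\rho^2d/(2a'')).$$
Since $a''<a_2$, this is at most $1/n$ for small $c_0$. □

### C. The lower bound

A tree can tailor a node to a particular data point. The proof considers the first node on a path at which this happens. That node's test is evaluated by all queries at its parent, and very few of them benefit from the point.

**Theorem 3.** *For all $0<a<\epsilon<1$ and $\beta>0$, there is $c>0$ such that the following holds for large $d$. For every class $\mathcal H$ of VC-dimension at most $e^{cd}$, there is a set of at most $2^{\beta d}$ points for which every search tree over $\mathcal H$, of cost at most $e^{cd}$ and returning unsigned $\epsilon$-answers, has more than $(1-a)^{-d/2}$ nodes.*

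*Proof.* Take $a_2<\epsilon$, take $\rho$ small enough that $n\le2^{\beta d}$, and put $c=c_0/6$ and $V=e^{cd}$. We prove that, with probability $1-o(1)$ over the data,

(∗) every tree of cost at most $V$ with at most $S=(1-a)^{-d/2}$ nodes finds a point $p$ with $q\in C_p$ for only an $o(1)$ fraction of planted queries.

This suffices, because $\epsilon\langle q,p_*\rangle>a_2\rho d$ with probability $1-o(1)$.

*Step 1: finitely many tests.* A class of VC-dimension $V$ has an $L_1(\gamma)$-net of radius $\theta\le1/2$ and size $(1/\theta)^{O(V)}$ [28]. Fix such a net $\mathcal H_0$ before drawing the data, with $\theta=e^{-Cd}$ for a large constant $C$.

Given a tree, delete the nodes deeper than $V$, which are never reached, and replace each test by its approximation in $\mathcal H_0$. The search changes only on a set of measure at most $S\theta$. On $\mathcal S$, the planted query has density $e^{O(d)}$ with respect to $\gamma$, for any data. So for large $C$ the change is negligible.

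In the new tree, let $X_v$ be the set of queries in $\mathcal S$ that reach $v$. The expected number of tests under $\gamma$ is at most $V+S^2\theta$. Hence
$$\sum_{v\ne\mathrm{root}}\gamma(X_{\mathrm{parent}(v)})\le V+1. \tag{7}$$
Each $X_v$ is the intersection of $\mathcal S$ with at most $V$ members of $\mathcal H_0$. Call such sets *regions*. There are $\exp(O(V^2d))$ of them.

*Step 2: uniform properties of the data.* For a function $f$ with values in $[0,1]$, we have $\mathbb Ee^f\le e^{2\mathbb Ef}$. Therefore
$$\Pr\Big[\sum_if(p_i)>2n\,\mathbb Ef+x\Big]\le e^{-x}. \tag{8}$$
We claim that for some $D=O(V^2d)$, with probability $1-o(1)$, every large region $X$ has two properties.

(a) At most $D$ data points are exposed or promising for $X$.

(b) Let $E=X\cap Q$, where $Q\in\mathcal H_0$ or $Q=C_{p_j}$ for a data point $p_j$. Then the planted query satisfies
$$\Pr[q\in E,\ p_*\text{ is not exposed for }X]\le2\gamma(E)+D\delta\gamma(X).$$

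For (a), apply (8) and Lemma 5 to an indicator function. For (b), apply (8) to
$$f(p)=\mathbf 1[p\text{ is not exposed for }X]\cdot\frac{\Pr[q\in E\mid p]}{\delta n\,\gamma(X)}.$$
This function lies in $[0,1]$, and $n\,\mathbb Ef\le\gamma(E)/(\delta\gamma(X))$. When $Q=C_{p_j}$, first condition on $p_j$, whose own term is at most one. A union bound proves the claim.

Since $\rho<1/2$, all data points satisfy $|p|^2\le2d$ with probability $1-o(1)$. Then $\gamma(C_p)\le2e^{-a_2^2\rho^2d/4}$. Also $\Lambda_{\mathcal S}\le1/\gamma(\mathcal S)$. So for small $c_0$, no data point is exposed or promising for the root region $\mathcal S$.

*Step 3: the first special node.* Suppose that $q\in\mathcal S$ reaches a node carrying a point $p$ with $q\in C_p$. Let $v$ be the first node on that path at which one of the following happens:

1. $X_v$ is small;
2. $X_v$ is large, and $p_*$ is exposed for it;
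3. $X_v$ is large, and $p$ is promising for it or is carried by $v$.

The node $v$ is not the root. Let $X$ be the region of its parent. Then $X$ is large, $p_*$ is not exposed for $X$, and $p$ is not promising for $X$. We bound the probability of each case for a fixed $v$.

By (b), case 1 has probability at most $2(1-a_1)^{d/2}+D\delta\gamma(X)$.

In case 2, property (a) leaves at most $D$ choices for $p_*$. Each is not exposed for $X$, so the probability that it is planted and $q\in X$ is at most $\delta\gamma(X)$. The total is at most $D\delta\gamma(X)$.

In case 3, there are at most $D+1$ choices for $p$, and each has $\gamma(X\cap C_p)<\delta\gamma(X)$. By (b), the total is at most $(D+1)(D+2)\delta\gamma(X)$.

Summing over $v$ and using (7) bounds the success probability by
$$2S(1-a_1)^{d/2}+O(D^2\delta V)=2\Big(\frac{1-a_1}{1-a}\Big)^{d/2}+O(d^2e^{-cd})=o(1).$$
This proves (∗). □

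Since (∗) concerns a fixed query distribution, the bound also applies to randomized trees that answer each query with constant probability. The hard set can be far smaller than the required tree. In this model, therefore, trees of linear size cannot always have cost $2^{o(d)}$.

**Corollary 2.** *Suppose that a tree is required to be correct only for queries with no negative inner product, with cost still as in Definition 2. Then Theorem 3 holds, in dimension $d+1$, for every $a<\epsilon^2$.*

*Proof.* Take $a_2<\epsilon^2$. A Gaussian tail bound and a union bound show that, with probability $1-o(1)$, all inner products with the planted query are at least $-\epsilon\rho d$. Append the coordinate $\epsilon\rho d$ to each point and the coordinate $1$ to the query. All inner products are now nonnegative, and a correct answer satisfies
$$\langle q,p\rangle\ge\epsilon(\rho+\epsilon\rho-o(1))d-\epsilon\rho d>a_2\rho d.$$
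Restricting the tests to a hyperplane does not increase their VC-dimension, so (∗) applies. □

## VII. Conclusion

At any fixed ratio $\epsilon$, a forest can answer unsigned approximate MIPS queries on arbitrary data in time polynomial in $d$ and independent of $n$. In the model of Definition 2, with tests of subexponential VC-dimension, the optimal size is $(1-\epsilon)^{-d/2+o(d)}$. Allowing any subexponential query cost does not reduce it.

Two questions remain open. Under the nonnegativity assumption, our bounds $(1-\epsilon^2)^{-d/2}$ and $(1-\epsilon)^{-d/2}$ differ by a factor $(1+\epsilon)^{d/2}$. We also do not know whether graph walks, or other searches that carry state between branches, can use less space.
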